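\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\fw}{{X\to Y}}
\newcommand{\bw}{{Y\to X}}

\begin{document}

\title{How Much Nonlinearity Can Functional Causal Discovery Withstand?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear non-Gaussian model reveals which of two variables is the cause. In practice the mechanism is not exactly linear, and the noise may be close to Gaussian. We determine how these two violations interact with sample size, for the best possible method. Suppose the mechanism is within $\delta$ of a linear function, tails are sub-Gaussian, and the $k$th cumulant of the noise is at least $\nu$ in absolute value. Let $r=\lfloor (k-1)/2\rfloor$. The minimax sample size for detecting the direction has three regimes. If $\nu\gtrsim\delta^r$, it is of order $\nu^{-2}$, as under exact linearity, and a simple cumulant comparison attains it. If $\delta^k\ll\nu\ll\delta^r$, it is finite but exponential in a power of $\delta^r/\nu$. For skewness and kurtosis we find the exact power. If $\nu\lesssim\delta^k$, no method beats a coin flip in the worst case at any sample size. For severe nonlinearity, we give a test of the additive noise model that fits no regression and is valid for every mechanism and every sample size. It detects the direction of every injective mechanism. For bi-Lipschitz mechanisms, the logarithm of the sample size it needs is of order $\nu^{-2/(k-2)}$, which is optimal.
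\end{abstract}

\section{Introduction}

When an experiment is not available, the direction of a causal relation between $X$ and $Y$ has to be inferred from their joint distribution. Functional causal discovery does this by restricting the form of the mechanism. The Linear Non-Gaussian Acyclic Model (LiNGAM) \cite{shimizu} takes $Y=\beta X+\epsilon$ with $\epsilon$ independent of $X$. It has no counterpart in the opposite direction unless $X$ and $\epsilon$ are both Gaussian. The Additive Noise Model (ANM) \cite{hoyer} replaces $\beta X$ by a general function, and is identifiable under regularity conditions outside a short list of exceptions \cite{zhang}.

Prakash, Xia, and Erosheva \cite{cddr} asked how violations of these assumptions combine with sample size to determine whether the right direction is found. Their Causal Direction Detection Rate (CDDR) diagnostic plots the frequency of each outcome of a method against subsample size. They pair it with a test-based approach, which applies the test of Sen and Sen \cite{sen} in both directions. In their simulations, nearly Gaussian noise delays the rise of the correct detection rate. Slight nonlinearity makes that rate fall again, so the correct direction is favored only over a window of sample sizes. Severe nonlinearity closes the window and makes LiNGAM choose the wrong direction. These findings concern two particular methods. They leave open which failures a better method could avoid.

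Existing theory does not answer this question. Finite-sample guarantees based on moments assume an exactly linear model \cite{wangdrton}. Genin and Mayo-Wilson \cite{genin} study what can be decided in that model when uniform consistency is impossible. Goodness-of-fit tests \cite{schkoda} and confidence sets of orderings \cite{wangkolar} can report that a model is wrong, but then give no direction. Regression-based ANM methods are consistent \cite{mooij}, and tests of their residuals have been developed \cite{wornbard}, but both depend on learning the mechanism. Two recent papers of Prakash et al.\ are the closest to our question. One formalizes the test-based approach \cite{inference}. The other estimates the direction under misspecification, assuming that the wrong direction has the larger standardized effect size \cite{cdsp}. To our knowledge, no earlier result says how much nonlinearity a given amount of non-Gaussianity can overcome, or at what cost in sample size.

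In this paper, we answer that question for a pair of light-tailed variables. Our main result, Theorem \ref{thm:main}, shows that the optimal sample size passes through the three regimes in Table \ref{tab:regimes}. The tolerable nonlinearity can be far larger than the non-Gaussianity: a fifth cumulant of size $\nu$ withstands nonlinearity of order $\nu^{1/2}$, and a seventh withstands $\nu^{1/3}$, with no loss in the order of the sample size. Past this threshold lies a wide region where the direction is determined by the distribution but cannot be learned from a polynomial number of observations. Theorem \ref{thm:test} treats nonlinearity of any size.

\begin{table}[h]
\centering
\caption{Optimal sample size under nonlinearity $\delta$ and $k$th noise cumulant $\nu$, with $r=\lfloor(k-1)/2\rfloor$. In the middle column, powers of $\log(1/\nu)$ are omitted from the ranges and the exponents.}
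\label{tab:regimes}
\begin{tabular}{llll}
\toprule
 & Order $\nu^{-2}$ & Exponential & Infinite\\
\midrule
Skewness ($k=3$) & $\nu\gtrsim\delta$ & $\exp(\delta/\nu)$ for $\delta^3\ll\nu\ll\delta$ & $\nu\lesssim\delta^3$\\
Kurtosis ($k=4$) & $\nu\gtrsim\delta$ & $\exp\{(\delta/\nu)^{2/3}\}$ for $\delta^4\ll\nu\ll\delta$ & $\nu\lesssim\delta^4$\\
Any $k\ge3$ & $\nu\gtrsim\delta^r$ & $\exp\{(\delta^r/\nu)^{\Theta(1)}\}$ for $\delta^k\ll\nu\ll\delta^r$ & $\nu\lesssim\delta^k$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools come from elsewhere. Cumulants have long been used to orient an edge \cite{hyvsmith,wangdrton}. Their insensitivity to regression error was exploited for treatment effects by Jin, Mackey, and Syrgkanis \cite{jin}, following \cite{mackey}. Our finite-difference argument adapts the classical proof of the Darmois--Skitovich theorem \cite{klr}. We use the known links between zeros of a moment generating function, closeness to normality \cite{michelen}, and incompleteness of location families \cite{mattner}. The lower bounds use random rough functions, as in \cite{shah,kotekal}, and the saddlepoint method \cite{daniels}.

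Section \ref{sec:methods} defines the problem and states the results. Section \ref{sec:examples} works through three examples related to the simulations in \cite{cddr}. Section \ref{sec:discussion} discusses limitations and open questions. Full proofs are in the appendix.

\section{Methods}\label{sec:methods}

Section \ref{sec:setting} defines the optimal detection rate. Section \ref{sec:slight} treats slight nonlinearity, and Section \ref{sec:severe} treats severe nonlinearity.

\subsection{The Optimal Causal Direction Detection Rate}\label{sec:setting}

Fix an integer $k\ge3$ and put $r=\lfloor(k-1)/2\rfloor$. Fix $K\ge K_0$, where $K_0\geq 1$ is a sufficiently large absolute constant. Call a random variable $Z$ \emph{regular} if
\[
E\exp(Z^2/K^2)\le2\qquad\text{and}\qquad \Var Z\ge K^{-2}.
\]
We write $\kappa_k(Z)$ for the $k$th cumulant, and $\kappa_{i,j}(U,V)$ for the joint cumulant of $i$ copies of $U$ and $j$ copies of $V$. For complex $z$, let $M_Z(z)=Ee^{zZ}$. Positive constants $c,C$ depend only on $k$ and $K$, and may change from line to line.

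Let $\cF(\delta,\nu)$ be the set of laws of $(X,Y)$ such that
\begin{equation}\label{eq:model}
Y=\beta X+g(X)+\epsilon,\qquad X\perp\epsilon,\qquad \sup|g|\le\delta,\qquad |\kappa_k(\epsilon)|\ge\nu,
\end{equation}
where $X$ and $\epsilon$ are regular, $K^{-1}\le|\beta|\le K$, and $g$ is measurable. These laws have direction $X\to Y$. Let $\cB(\delta,\nu)$ be the same set with $X$ and $Y$ exchanged. Linearity is violated more as $\delta$ grows, and non-Gaussianity is violated more as $\nu$ shrinks.

A \emph{method} maps $n$ i.i.d.\ observations, possibly at random, to $X\to Y$, $Y\to X$, or an inconclusive outcome. Define the optimal detection rate and sample size by
\begin{align*}
p_n^*(\delta,\nu)&=\sup_{\text{methods}}\ \min\Big\{\inf_{P\in\cF(\delta,\nu)}P^n(\text{outcome is }X\to Y),\ \inf_{P\in\cB(\delta,\nu)}P^n(\text{outcome is }Y\to X)\Big\},\\
n^*(\delta,\nu)&=\inf\{n:\ p^*_n(\delta,\nu)\ge3/4\}.
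\end{align*}
Any rule for reading a direction from a CDDR plot is itself a method applied to the full dataset. Lower bounds on $n^*$ therefore apply to all such rules.

\subsection{Three Regimes under Slight Nonlinearity}\label{sec:slight}

In the true direction, the least squares residual is the noise plus a small function of the cause. A joint cumulant containing the cause and $j$ copies of the residual is therefore $O(\delta^j)$. The cumulants with small $j$ are the most sensitive to nonlinearity, and Algorithm \ref{alg:cum} discards those with $j<r$. It needs neither $\delta$ nor $\nu$.

\begin{algorithm}[h]
\caption{Trimmed Cumulant Comparison of Order $k$}\label{alg:cum}
\begin{enumerate}
\item Compute the least squares slopes $\hat b$ of $Y$ on $X$ and $\hat b'$ of $X$ on $Y$.
\item Using the cumulants of the empirical distribution, compute
\[
\hat D_\fw=\sum_{j=r}^{k-1}\big|\hat\kappa_{k-j,j}(X,\,Y-\hat bX)\big|,\qquad
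\hat D_\bw=\sum_{j=r}^{k-1}\big|\hat\kappa_{k-j,j}(Y,\,X-\hat b'Y)\big|.
\]
\item Return the direction with the smaller value.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are constants $c,C$ such that the following hold for $0\le\delta\le c$ and $0<\nu\le c$. Write $\ell=\log(1/\nu)$.
\begin{enumerate}[label=(\alph*)]
\item We always have $n^*\ge c\nu^{-2}$. If $\nu\ge C\delta^r$, then Algorithm \ref{alg:cum} errs with probability at most $C/(n\nu^2)$, so $n^*$ is of order $\nu^{-2}$.
\item We always have
\[
\log n^*\ \ge\ c\,(\delta^r/\nu)^{2/(k+r-2)}.
\]
If $\nu\ge\delta^k\ell^{4k}$, then
\[
\log n^*\ \le\ C\ell^8\,(1+\delta^r/\nu)^{2/(k-r)}.
\]
\item If $\nu\le c\delta^k$, then $p_n^*=1/2$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
For (a), view $\kappa_k(sX+tY)$ as a polynomial in $(s,t)$ and expand it in the coordinates of each regression. The terms discarded in the two directions leave at least two of its coefficients untouched. These two suffice to recover the noise cumulant.

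If one more term were discarded on each side, this would fail. The resulting polynomial identity gives the lower bound in (b). For $k=3$ it is
\[
t^3-4(s+t/2)^2t=-4st(s+t).
\]
The left side describes skewed noise together with a quadratic nonlinearity, and the right side is symmetric in $X$ and $Y$. We build probability laws that realize such identities up to exponentially small error.

For the upper bound in (b), suppose a forward and a backward model have nearly equal moment generating functions on a large complex polydisc. We show that $M_\epsilon$ then has no zero in a large disc. Finite differences show that $\log M_\epsilon$ is nearly a polynomial of degree below $k$, which contradicts $|\kappa_k(\epsilon)|\ge\nu$. For (c), we add independent non-Gaussian variables of size $\delta$ to the two coordinates of an exchangeable Gaussian pair. Appendix \ref{app:main} gives the details.
\end{proofsketch}

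\begin{remark}\label{rem:exponents}
Let $\nu=\delta^a$ with $a>0$ fixed and $\delta\to0$. Then $n^*\asymp\nu^{-2}$ for $a<r$, and $n^*=\infty$ for $a>k$. For $r<a<k$,
\[
\frac{2(a-r)}{k+r-2}-o(1)\ \le\ \frac{\log\log n^*}{\log(1/\delta)}\ \le\ \frac{2(a-r)}{k-r}+o(1).
\]
Thus the critical values $a=r$ and $a=k$ are exact for every $k$. The two bounds in the middle regime agree for $k=3$ and $k=4$.
\end{remark}

The same scores give a test-based approach in the sense of \cite{cddr}. It favors a direction when that direction is not rejected and the opposite one is.

\begin{proposition}\label{prop:window}
There are constants $C_*,C$ with the following property. Let $\delta,\nu$ be as in Theorem \ref{thm:main} and let $\alpha\in(0,1)$. Reject a direction when its score in Algorithm \ref{alg:cum} exceeds $C_*/\sqrt{\alpha n}$. Under every law in $\cF(\delta,\nu)$, the outcome is $X\to Y$ with probability at least $1-\alpha$ whenever
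\[
C\alpha^{-1}\nu^{-2}\le n\le\delta^{-2r}.
\]
\end{proposition}

This is a guaranteed window of the kind observed in \cite{cddr}. For fixed $\alpha$ it closes when $\nu$ falls to order $\delta^r$. By Theorem \ref{thm:main}, that is also where the exponential regime begins for all methods.

\subsection{A Test-based Approach under Severe Nonlinearity}\label{sec:severe}

We now remove every restriction on the mechanism. Consider the hypothesis
\[
H_\fw:\quad Y=f(X)+\epsilon,\qquad X\perp\epsilon,\qquad \epsilon\text{ regular},\qquad|\kappa_k(\epsilon)|\ge\nu,
\]
where $f$ is any Borel function and $X$ has any law. Define $H_\bw$ symmetrically. By Theorem \ref{thm:main}(c), no method separates these hypotheses uniformly. We can still ask for a test that is valid for all mechanisms and has power for invertible ones.

Let $T=(2\,k!\,K^2/\nu)^{1/(k-2)}$. Under $H_\fw$, the function $M_\epsilon$ has a complex zero $z$ with $|z|\le T$ (Lemma \ref{lem:complex}). At that zero,
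\[
E[e^{zY}\mid X]=e^{zf(X)}M_\epsilon(z)=0,
\]
whatever $f$ is. We test whether such a point exists, using
\begin{equation}\label{eq:stat}
W_\fw=\inf_{|z|\le T}\ \frac{\sup_x\big|\sum_{i=1}^ne^{zY_i}\mathbf 1\{X_i\le x\}\big|}{4\exp\{K^2(\re z)^2\}\,\big(\sum_{i=1}^n|e^{zY_i}|^2\big)^{1/2}}.
\end{equation}
Reject $H_\fw$ when $W_\fw>1/\alpha$, and treat the other direction symmetrically. The outcome is $X\to Y$ when only $H_\bw$ is rejected. Let $p_n$ be the probability of this outcome.

\begin{theorem}\label{thm:test}
There are constants $c,C$ such that the following hold for $0<\nu\le c$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Under every law in $H_\fw$ and for every $n$, the hypothesis $H_\fw$ is rejected with probability at most $\alpha$.
\item If in addition $X$ is regular and $f$ is injective, then $p_n\ge1-\alpha-B/(\alpha\sqrt n)$ for all $n$, where $B<\infty$ does not depend on $n$ or $\alpha$.
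\item If in addition $K^{-1}|x-x'|\le|f(x)-f(x')|\le K|x-x'|$ for all $x,x'$, then we may take $B=\exp(C\nu^{-2/(k-2)})$.
\item There is a linear model $P_0$, not depending on $\nu$ and satisfying the conditions of (c), with the following property. If a method returns $X\to Y$ with probability at most $\alpha$ under every law in $H_\bw$, then under $P_0$ it does so with probability at most $\alpha+n\exp(-c\nu^{-2/(k-2)})$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
At a zero of $M_\epsilon$, the partial sums in \eqref{eq:stat} form a martingale given the $X_i$. This gives (a). A corresponding point in the reverse direction would satisfy $E[e^{zX}\mid f(X)]=0$, which is impossible for injective $f$. This gives (b), and a quantitative version gives (c). For (d), we split a Gaussian variable, up to exponentially small error, into two independent non-Gaussian parts. One becomes the reverse noise and the other is absorbed into the reverse mechanism. Appendix \ref{app:test} gives the details.
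\end{proofsketch}

\begin{remark}\label{rem:zero}
Parts (a) and (b) use the cumulant condition only to locate a zero. They hold for any $T\ge1$ such that $M_\epsilon$ vanishes somewhere in $|z|\le T$. Every non-Gaussian regular law has a nonzero cumulant of some order $k\ge3$, so it has such a zero.
\end{remark}

\section{Examples}\label{sec:examples}

The examples in this section are analytical.

\subsection{Nearly Gaussian Mixture Noise}

Let $X\sim N(0,4/3)$, $\beta=1/2$, and $\epsilon\sim(1-w)N(0,1)+wN(1,1)$ with $w$ small. When $g=0$, the joint law has $\chi^2$ divergence $O(w^2)$ from an exchangeable Gaussian law. Telling it from its mirror image therefore takes at least order $w^{-2}$ observations.

For every $k\ge3$, we have $\kappa_k(\epsilon)=w+O(w^2)$. So for any fixed $r$, Algorithm \ref{alg:cum} with $k=2r+1$ finds the direction from $O(w^{-2})$ observations under every nonlinearity of size $\delta\le cw^{1/r}$. For this noise, nonlinearity as large as any fixed positive power of $w$ costs only a constant factor. The constant grows with $r$.

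\subsection{A Smooth Mechanism with a Misleading Diagnostic}\label{sec:gamma}

For $k=3$, the exponential regime already occurs with smooth increasing mechanisms. We truncate one of the exceptional models of Zhang and Hyv\"arinen \cite{zhang}. Let $\Gamma_1,\Gamma_2$ be independent Gamma variables with shape $m=(8\nu)^{-2}$ and unit scale. Put
\[
X=\sqrt m\log\frac{\Gamma_1}m,\qquad\epsilon=-\sqrt m\log\frac{\Gamma_2}m,\qquad\eta=\sqrt m\log\frac{\Gamma_1+\Gamma_2}{2m}.
\]
The sum and the ratio of $\Gamma_1,\Gamma_2$ are independent. Hence both
\[
Y=X+\epsilon\qquad\text{and}\qquad X=\frac Y2-\sqrt m\log\cosh\frac{Y}{2\sqrt m}+\eta
\]
are additive noise models. As $\nu\to0$, we have $\kappa_3(\epsilon)\sim8\nu$ and $\kappa_3(\eta)\sim-2\nu$. The nonlinear term is at most $\nu Y^2$ in absolute value.

Let $L^2=\delta/\nu\ge C\log(1/\nu)$. Condition $X$ and $\epsilon$ to lie in $[-L,L]$ in the first model, and do the same for $Y$ and $\eta$ in the second. All four densities are at most $C\exp\{-c\min(x^2,\sqrt m|x|)\}$, so this changes each law and each third cumulant by $O(e^{-cL^2})$. We obtain $P\in\cF(0,\nu)$ and $Q\in\cB(\delta,\nu)$ with $\TV(P,Q)\le e^{-c\delta/\nu}$.

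Suppose the truth is $Q$, so that $Y$ causes $X$. For a dataset of size $N\ll e^{c\delta/\nu}$, the entire CDDR plot of any method has nearly the same distribution as under $P$, an exact LiNGAM in which $X$ causes $Y$.

\subsection{Power Mechanisms}

The nonlinear simulations in \cite{cddr} use a bounded cause and $f(x)=\beta\operatorname{sign}(x-a)|x-a|^d$. With $d=3$, LiNGAM selects the wrong direction and the test-based approach rejects both. This $f$ is injective for every $d>0$. Take any non-Gaussian finite Gaussian mixture as the noise, and take $K$ and $T$ large enough. By Theorem \ref{thm:test} and Remark \ref{rem:zero}, the test \eqref{eq:stat} rejects the true direction with probability at most $\alpha$ for every $n$ and $d$. Its rate of detecting the true direction is at least $1-\alpha-O(n^{-1/2})$.

\section{Discussion}\label{sec:discussion}

We have described the interaction between nonlinearity, non-Gaussianity, and sample size that the CDDR diagnostic was designed to display. When $\nu\gtrsim\delta^r$, a failure to find the direction at sample sizes well above $\nu^{-2}$ can be repaired by changing the method. In this regime the trimmed cumulant scores provably have an asymmetry like the one assumed in \cite{cdsp}: the wrong direction departs further from its null hypothesis. When $\nu$ is below $\delta^r$ by a power of $\delta$, no score can reveal such an asymmetry throughout the model at polynomial sample sizes.

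For practice, Section \ref{sec:gamma} shows that a long, clean plateau in the diagnostic does not by itself establish a direction. It has to be combined with an assumption about how nonlinear the opposite mechanism could be, relative to how non-Gaussian its noise is. Theorem \ref{thm:main} says how strong that assumption must be. Theorem \ref{thm:test} gives the cost of placing the whole assumption on the noise.

The results have limitations. For $k\ge5$ we have not determined the exact power in the middle regime, and the second threshold is located only up to logarithmic factors. The constants are not optimized, and we have not studied numerical performance. Apart from Section \ref{sec:gamma}, the exponential and impossibility bounds use rapidly oscillating mechanisms, so a quantitative smoothness assumption could change them. We measure non-Gaussianity only in the noise, and the exponential upper bounds rely on light tails. Finding the corresponding thresholds with confounding, or with more than two variables, remains open.

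\appendix
\section*{Appendix}

For a law $P$ of $(X,Y)$, write $\tilde P$ for the law of $(Y,X)$, and let $M_P(s,t)=E_Pe^{sX+tY}$. Throughout, $\delta$ and $\nu$ are sufficiently small in terms of $k$ and $K$.

\section{Preliminary Results and Proofs}

For real $a$ we have $aZ\le Z^2/K^2+K^2a^2/4$. So every regular $Z$ satisfies
\begin{equation}\label{eq:mgf}
|M_Z(z)|\le2\exp\{K^2(\re z)^2/4\}.
\end{equation}

\begin{lemma}\label{lem:complex}
Let $Z$ be regular.
\begin{enumerate}[label=(\roman*)]
\item Suppose $L\ge1$ and $M_Z$ has no zero in $|z|\le L$. Then $|\log M_Z|\le2K^2L^2$ on $|z|\le L/2$, and $|\kappa_k(Z)|<2\,k!\,K^2L^{2-k}$.
\item Suppose $F$ is entire, $|F|\le U$ on $|z|\le2R$, and $|z_0|\le R$. Then
\[
\max_{|z|=2R}|F(z)M_Z(z)|\ge|F(z_0)|^3/U^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The branch of $\log M_Z$ that vanishes at $0$ is analytic on the disc. By \eqref{eq:mgf}, its real part is at most $A=\log2+K^2L^2/4<K^2L^2$. The Borel--Carath\'eodory inequalities bound its modulus on the half disc by $2A$, and its $k$th Taylor coefficient by $2AL^{-k}$.

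(ii) We may assume $F(z_0)\ne0$. The function $\log U-\log|F|$ is nonnegative and superharmonic. The Poisson kernel of the circle $|z|=2R$ at $z_0$ is at least $1/3$. Hence the mean of this function over the circle is at most three times its value at $z_0$. Equivalently, the mean of $\log|F|$ is at least $3\log|F(z_0)|-2\log U$. The mean of $\log|M_Z|$ is at least $\log|M_Z(0)|=0$. Adding the two bounds proves the claim.
\end{proof}

The next lemma allows us to replace $g(X)$ by a random variable in lower bounds.

\begin{lemma}\label{lem:mimic}
Let $X$ have no atoms, let $\epsilon\perp(X,G)$, and let $P$ be the law of $(X,\beta X+G+\epsilon)$. Let $P_g$ be the law of $(X,\beta X+g(X)+\epsilon)$. For every $n$, the law $P^n$ is a limit in total variation of mixtures of laws $P_g^n$. If $|G|\le\delta$, only functions with $\sup|g|\le\delta$ are needed. If moreover $X,\epsilon,\beta$ satisfy the conditions of \eqref{eq:model}, then
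\begin{equation}\label{eq:lecam}
p_n^*(\delta,\nu)\le\tfrac12+\tfrac12\TV(P^n,\tilde P^n)\le\tfrac12+\tfrac n2\TV(P,\tilde P).
\end{equation}
\end{lemma}

\begin{proof}
Using conditional quantiles, realize $G=\psi(X,U)$ with $U$ uniform and independent of $X$. We can take $|\psi|\le\delta$ if $|G|\le\delta$. Split the line into $J$ intervals, each of probability $1/J$ under $X$. Draw independent uniforms $U_1,\dots,U_J$, and put $g(x)=\psi(x,U_j)$ on the $j$th interval.

Given that $X_1,\dots,X_n$ lie in different intervals, the values $g(X_i)$ are independent draws from the conditional laws of $G$. So the mixture over $g$ is within $n^2/J$ of $P^n$. Let $J\to\infty$.

It follows that the worst-case rate of any method is at most $P^n(\text{outcome is }X\to Y)$. By symmetry it is also at most $\tilde P^n(\text{outcome is }Y\to X)$. Averaging the two bounds gives \eqref{eq:lecam}.
\end{proof}

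A polynomial of degree $k\ge3$ is never a cumulant generating function. The next lemma shows that a small polynomial perturbation of the Gaussian one can be realized up to exponentially small error. We write $z\cdot z=\sum_jz_j^2$ and $\hat q(y)=\int e^{iy\cdot x}q(x)\,dx$.

\begin{lemma}\label{lem:realize}
There are $\theta,c,L_0>0$, depending only on $k$, with the following property. Let $d\in\{1,2\}$ and $L\ge L_0$. Let $p$ be a real homogeneous polynomial of degree $k$ in $d$ variables, with coefficients at most $\theta L^{2-k}$ in absolute value. Put $\Lambda(z)=z\cdot z/2+p(z)$. Then there are a probability density $q$ and a real integrable function $q_0$ on $\mathbb R^d$ such that:
\begin{enumerate}[label=(\roman*)]
\item $q$ vanishes outside $|x|\le L$, $q(x)\le e^{-|x|^2/4}$, and $\int|q-q_0|\le e^{-cL^2}$;
\item the cumulants of $q$ of order at most $k$ are within $e^{-cL^2}$ of the corresponding derivatives of $\Lambda$ at $0$;
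\item $|\hat q_0(y)|\le e^{-|y|^2/4}$ for all $y$, and $|\hat q_0(y)-e^{\Lambda(iy)}|\le e^{-cL^2}$ for $|y|\le L/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=1/100$ and $\tau'=\tau/k$. Choose $\theta$ so that, on $\mathbb C^d$,
\[
|p(z)|\le\tau'L^{2-k}|z|^k,\qquad\|\nabla^2p(z)\|\le\tau'L^{2-k}|z|^{k-2}.
\]
Let $N=\lceil\tau'L^2\rceil$, so that $N\le2\tau'L^2$ for large $L$. Put $S(w)=\sum_{j\le N}w^j/j!$. With $\varphi$ the standard normal density, define $q_0=S(p(-\nabla))\varphi$. This is $\varphi$ times a real polynomial, and
\[
\Psi(z):=\int e^{z\cdot x}q_0(x)\,dx=e^{z\cdot z/2}S(p(z)).
\]

\emph{Step 1: bounds on $\Psi$.} If $|z|\le L$, then $|S(p(z))|\le e^{|p(z)|}\le e^{\tau|z|^2}$. If $|z|=\lambda L$ with $\lambda\ge1$, then $\log\lambda\le(\lambda^2-1)/2$ gives
\[
|S(p(z))|\le\lambda^{kN}e^{\tau'L^2}\le\exp\{k\tau'L^2(\lambda^2-1)+\tau'L^2\}.
\]
Therefore
\begin{equation}\label{eq:global}
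|S(p(z))|\le e^{\tau|z|^2}\qquad\text{for all }z\in\mathbb C^d.
\end{equation}
If $|z|\le L/3$, then $|p(z)|\le N/27$. The remainder of the exponential series then gives
\begin{equation}\label{eq:local}
|\Psi(z)e^{-\Lambda(z)}-1|\le e^{2N/27}(e/27)^{N+1}\le e^{-N}.
\end{equation}
Taking $z=iy$ in \eqref{eq:global} and \eqref{eq:local} proves (iii).

\emph{Step 2: tails of $q_0$.} For every $a\in\mathbb R^d$, Fourier inversion applied to $e^{a\cdot x}q_0(x)$ gives
\begin{equation}\label{eq:invert}
q_0(x)=(2\pi)^{-d}\int\Psi(a+iy)e^{-(a+iy)\cdot x}\,dy.
\end{equation}
Taking $a=x$ and using \eqref{eq:global} gives $|q_0(x)|\le\frac12e^{-|x|^2/4}$.

\emph{Step 3: $q_0(x)>0$ for $|x|\le L/12$.} The map $a\mapsto x-\nabla p(a)$ is a contraction of the real ball $|a|\le L/6$. Its fixed point satisfies $\nabla\Lambda(a)=x$. Use this $a$ in \eqref{eq:invert}, and divide the integrand by the positive number $e^{\Lambda(a)-a\cdot x}$.

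For $|y|\le L/6$, equation \eqref{eq:local} shows that the result is $e^{-|y|^2/2+Q(y)}(1+O(e^{-N}))$, where
\[
Q(y)=p(a+iy)-p(a)-iy\cdot\nabla p(a),\qquad|Q(y)|\le\tau|y|^2.
\]
For $|y|>L/6\ge|a|$, equation \eqref{eq:global} bounds its modulus by $e^{-(1/2-3\tau)|y|^2}$. So the normalized integral differs from $(2\pi)^{d/2}$ by at most
\[
\int e^{-|y|^2/2}(e^{\tau|y|^2}-1)\,dy+o(1)=(2\pi)^{d/2}\{(1-2\tau)^{-d/2}-1\}+o(1)
\]
as $L\to\infty$, uniformly in $x$ and $p$. This is less than $(2\pi)^{d/2}$ for large $L$. Since $q_0$ is real, $q_0(x)>0$.

\emph{Step 4: truncation.} Let $q$ be the restriction of $q_0$ to $|x|\le L/12$, normalized to integrate to one. We have $\int q_0=\Psi(0)=1$, so Step 2 gives $\int(1+|x|)^k|q-q_0|\le e^{-cL^2}$ and proves (i). Since $\log\Psi=\Lambda+O(|z|^{k+1})$ near $0$, and cumulants are polynomials in moments, (ii) follows after decreasing $c$.
\end{proof}

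\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:window}}\label{app:main}

\subsection{Part (a): Lower Bound}

Choose a bounded $\psi$ with $\int x^j\psi\varphi=0$ for $0\le j<k$ and $\int x^k\psi\varphi=1$. One exists because $1,x,\dots,x^k$ are linearly independent on $[-1,1]$. Let $Z$ have density $\varphi(1+\lambda\psi)$ with $\lambda=(4/3)^{k/2}\nu$. Its first $k-1$ moments are Gaussian, so $\kappa_k(Z)=\lambda$.

Let $X\sim N(0,1)$ be independent of $Z$, and let $Y=X/2+(\sqrt3/2)Z$. The law $P$ of $(X,Y)$ is in $\cF(0,\nu)$. Both $P$ and $\tilde P$ have $\chi^2$ divergence at most $C\nu^2$ from the standard bivariate normal law with correlation $1/2$. Hence
\[
\TV(P^n,\tilde P^n)\le\{(1+C\nu^2)^n-1\}^{1/2},
\]
and \eqref{eq:lecam} gives $n^*\ge c\nu^{-2}$.

\subsection{Part (a): Upper Bound, and Proposition \ref{prop:window}}

By symmetry, take $P\in\cF(\delta,\nu)$. Let $b=\Cov(X,Y)/\Var X$ and $b'=\Cov(X,Y)/\Var Y$. Put $R=Y-bX$ and $R'=X-b'Y$. Let $D_\fw,D_\bw$ be the population versions of the scores.

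We have $|b-\beta|\le K\delta$ and $1-bb'=\Var R/\Var Y\ge\Var\epsilon/\Var Y$. So $|b|$, $|b'|$, and $1-bb'$ all lie in $[c,C]$.

\emph{The true direction has a small score.} Write $R=G+\epsilon$, where $G=g(X)-(b-\beta)X$ has $L^k$ norm at most $C\delta$. Cumulants add over independent vectors, so $\kappa_{k-j,j}(X,R)=\kappa_{k-j,j}(X,G)$ for $j<k$. By H\"older's inequality, a cumulant of order $k$ is at most a constant times the product of the $L^k$ norms of its arguments. Thus
\begin{equation}\label{eq:small}
D_\fw\le C\delta^r,\qquad|\kappa_k(R)|\ge\nu-C\delta^k.
\end{equation}

\emph{The two scores cannot both be small.} Let $u=s+bt$ and $v=t+b's$, so that $sX+tY=uX+tR=vY+sR'$. Expanding $\kappa_k(sX+tY)$ in both ways gives
\begin{equation}\label{eq:expand}
\kappa_k(R)t^k+u^{k-r+1}A=\kappa_k(R')s^k+v^{k-r+1}A'+\mathcal E.
\end{equation}
Here $A,A'$ are homogeneous polynomials of degree $r-1$. The polynomial $\mathcal E$ has coefficients at most $C(D_\fw+D_\bw)$.

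Substitute $t=(v-b'u)/(1-bb')$ and $s=(u-bv)/(1-bb')$. Since $k\ge2r+1$, the monomials $u^iv^{k-i}$ with $i\in\{r,r+1\}$ are divisible by neither $u^{k-r+1}$ nor $v^{k-r+1}$. Comparing their coefficients in \eqref{eq:expand} shows that
\[
e_i:=\kappa_k(R)(-b')^i-\kappa_k(R')(-b)^{k-i}
\]
satisfies $|e_i|\le C(D_\fw+D_\bw)$ for $i=r,r+1$. Now
\[
e_r+be_{r+1}=\kappa_k(R)(-b')^r(1-bb'),
\]
so $|\kappa_k(R)|\le C(D_\fw+D_\bw)$. Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:gap}
D_\bw-D_\fw\ge c\nu\qquad\text{when }\nu\ge C\delta^r.
\end{equation}

\emph{Estimation.} Both scores are functions of the joint moments of order at most $k$. They are Lipschitz on a ball of radius $c$ around the true moments, uniformly in $P$. Each sample moment has variance at most $C/n$. By Chebyshev's inequality, for $0<x\le1$,
\begin{equation}\label{eq:cheb}
P^n\big(|\hat D_\fw-D_\fw|+|\hat D_\bw-D_\bw|>x\big)\le C/(nx^2).
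\end{equation}
Taking $x$ to be half the gap in \eqref{eq:gap} proves (a).

For Proposition \ref{prop:window}, choose $x=\{C/(\alpha n)\}^{1/2}$ so that the right side of \eqref{eq:cheb} is $\alpha$, and work on the event that the total error is at most $x$. Since $n\le\delta^{-2r}$, we have $\hat D_\fw\le Cn^{-1/2}+x\le C_*/\sqrt{\alpha n}$ for a suitable $C_*$. Now take the constant in the lower limit on $n$ large. Then $x\le1$, the two limits on $n$ imply the condition in \eqref{eq:gap}, and $\hat D_\bw\ge c\nu-x>C_*/\sqrt{\alpha n}$. \qed

\subsection{Part (b): Lower Bound}\label{app:blower}

\emph{Step 1: a polynomial identity.} Let $u=s+t/2$ and $v=t+s/2$. Exchanging $s$ and $t$ exchanges $u$ and $v$. The antisymmetric homogeneous polynomials of degree $k$ are spanned by $u^{k-j}v^j-u^jv^{k-j}$ for $0\le j\le r$. Hence $s^k-t^k=A(s,t)-A(t,s)$ for some real linear combination $A$ of $u^{k-j}v^j$, $0\le j\le r$. Since $v=u/2+3t/4$, we conclude that
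\begin{equation}\label{eq:identity}
A(s,t)=\sum_{j=0}^ra_ju^{k-j}t^j,\qquad\text{and}\qquad A(s,t)+t^k\text{ is symmetric},
\end{equation}
with coefficients $a_j$ depending only on $k$.

\emph{Step 2: the model.} Put $L=c_1(\delta^r/\nu)^{1/(k+r-2)}$ with $c_1$ small. We must show $\log n^*\ge cL^2$. Part (a) gives $\log n^*\ge\ell$, so we may assume $L^2\ge C_1\ell$ for a large constant $C_1$. Let $\xi=\delta/L$ and $\sigma^2=3/4-\xi^2$. Define
\[
p^{(2)}(u,w)=\nu\sum_{j=0}^ra_j\xi^{-j}u^{k-j}w^j,\qquad p^{(1)}(z)=\nu\sigma^{-k}z^k.
\]
Their coefficients are at most $C\nu\xi^{-r}=Cc_1^{k+r-2}L^{2-k}$, so Lemma \ref{lem:realize} applies when $c_1$ is small. Let $(X,V)$ and $Z$ be independent, with the densities it provides for $p^{(2)}$ and $p^{(1)}$. Put
\[
G=\xi V,\qquad\epsilon=\sigma Z,\qquad Y=X/2+G+\epsilon.
\]
By Lemma \ref{lem:realize}(i) and (ii), we have $|G|\le\delta$, both $X$ and $\epsilon$ are regular, and $\kappa_k(\epsilon)\ge k!\,\nu-e^{-cL^2}\ge\nu$. So \eqref{eq:lecam} applies to the law $P$ of $(X,Y)$.

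\emph{Step 3: $P$ is nearly exchangeable.} Let $\mu$ be the signed measure obtained by the same linear map when each density $q$ is replaced by its $q_0$. Then $\|P-\mu\|_1\le Ce^{-cL^2}$. We have
\[
sX+tY=uX+\xi tV+\sigma tZ,\qquad u^2+\xi^2t^2+\sigma^2t^2=s^2+st+t^2.
\]
By Lemma \ref{lem:realize}(iii), $|\hat\mu(s,t)|\le e^{-(s^2+st+t^2)/4}$ everywhere. For $|(s,t)|\le L/6$, the same lemma shows that $\hat\mu(s,t)$ is within $Ce^{-cL^2}$ of
\[
\exp\big\{-(s^2+st+t^2)/2+i^k\nu\,(A(s,t)+t^k)\big\}.
\]
This function is symmetric by \eqref{eq:identity}. Hence $\iint|\hat\mu(s,t)-\hat\mu(t,s)|\,ds\,dt\le e^{-cL^2}$. By Fourier inversion, the densities of $\mu$ and its mirror image differ by at most $e^{-cL^2}$ at every point.

Both $P$ and $\tilde P$ are supported in a disc of radius $3L$. Integrating over that disc gives
\[
\|P-\tilde P\|_1\le2\|P-\mu\|_1+CL^2e^{-cL^2}.
\]
By \eqref{eq:lecam}, $\log n^*\ge cL^2$. \qed

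\subsection{Part (b): Upper Bound}

By part (a) we may assume $\nu\le C\delta^r$, and hence $\delta\ge c\nu$. Put
\[
L=\ell^4(\delta^r/\nu)^{1/(k-r)},\qquad\lambda=\delta L=\ell^4(\delta^k/\nu)^{1/(k-r)}.
\]
The assumption $\nu\ge\delta^k\ell^{4k}$ gives $\lambda\le\ell^{-4r/(k-r)}$. So, for small $\nu$,
\begin{equation}\label{eq:ranges}
\ell\le L\le C/\nu,\qquad c\nu\le\lambda\le1/(6K).
\end{equation}
Let $\|\cdot\|$ be the supremum norm on the complex polydisc $|s|,|t|\le2KL$. We claim that, for a large constant $C_2$,
\begin{equation}\label{eq:sep}
\|M_P-M_Q\|>e^{-C_2L^2}\qquad\text{for all }P\in\cF(\delta,\nu),\ Q\in\cB(\delta,\nu).
\end{equation}
Suppose this fails for some $P$ as in \eqref{eq:model} and some $Q$ given by $X=\gamma Y+g^*(Y)+\eta$.

\emph{Step 1: $M_\epsilon$ has no zero in $|z|\le L$.} If $z$ were such a zero, then $M_P(s,z)=0$ for all $s$. On the other hand,
\[
M_Q(s,z)=M_\eta(s)F(s),\qquad F(s)=E_Q\exp\{(z+\gamma s)Y+sg^*(Y)\}.
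\]
At $s_0=-z/\gamma$ we have $|s_0|\le KL$ and $F(s_0)=E_Qe^{s_0g^*(Y)}$. The exponent has modulus at most $K\lambda\le1/6$, so $|F(s_0)|\ge1/2$. Also $|F|\le e^{CL^2}$ on $|s|\le2KL$. Lemma \ref{lem:complex}(ii) gives a point with $|s|=2KL$ and $|M_Q(s,z)|\ge e^{-CL^2}$. This is a contradiction when $C_2$ is large.

\emph{Step 2: an approximate functional equation.} For real $u$, the function
\[
t\mapsto\log\frac{E_Pe^{uX+tg(X)}}{E_Pe^{uX}}
\]
is analytic and bounded by $1$ on $|t|\le1/(3\delta)$, because the ratio is within $1/2$ of $1$ there. For $|t|\le L$ it therefore differs from its Taylor polynomial of degree $r-1$ by at most $2(3\lambda)^r$, uniformly in $u$. The same holds for $Q$ with the roles of the variables exchanged.

For real $|s|,|t|\le L$, Jensen's inequality gives $M_P,M_Q\ge e^{-CL}$. So $|\log M_P-\log M_Q|\le e^{CL-C_2L^2}\le\lambda^r$, by \eqref{eq:ranges}. Consequently there are functions $\phi_j,\phi_j^*$ such that, for real $|s|,|t|\le L$,
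\begin{equation}\label{eq:functional}
\log M_\epsilon(t)+\sum_{j<r}\phi_j(s+\beta t)\,t^j=\log M_\eta(s)+\sum_{j<r}\phi^*_j(t+\gamma s)\,s^j+O(\lambda^r).
\end{equation}

\emph{Step 3: finite differences.} Let $H=L/(2kK)$ and let $h$ be real with $|h|\le H$. Apply to \eqref{eq:functional} the following $k$ commuting differences in $(s,t)$, and evaluate at the origin:
\begin{itemize}
\item $r$ differences with step $h(-\beta,1)$, which remove the sum on the left;
\item $r$ differences with step $h(1,-\gamma)$, which remove the sum on the right;
\item $k-2r\ge1$ differences with step $h(0,1)$, which remove $\log M_\eta(s)$.
\end{itemize}
All points used satisfy $|s|,|t|\le L/2$. Writing $\Delta_h$ for the difference with step $h$ in one variable, we obtain
\[
J(h):=\big(\Delta_h^{k-r}\Delta_{-\gamma h}^r\log M_\epsilon\big)(0),\qquad|J(h)|\le C\lambda^r\quad\text{for }h\in[-H,H].
\]

\emph{Step 4: extracting the cumulant.} By Step 1 and Lemma \ref{lem:complex}(i), $J$ is analytic and bounded by $CL^2$ on the complex disc $|h|\le H$. Its $k$th Taylor coefficient is $(-\gamma)^r\kappa_k(\epsilon)$.

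Let $J_N$ be its Taylor polynomial of degree $N=\lceil C_3\ell\rceil$. On $|h|\le H/2$ we have $|J-J_N|\le CL^22^{-N}$. By \eqref{eq:ranges}, this is at most $\lambda^r$ when $C_3$ is large. So $|J_N|\le C\lambda^r$ on $[-H/2,H/2]$.

Markov's inequality for polynomials says that, on this interval, differentiation multiplies the supremum of a polynomial of degree at most $N$ by at most $2N^2/H$. Applying it $k$ times gives
\[
\nu\le|\kappa_k(\epsilon)|\le C(N^2/L)^k\lambda^r\le C\ell^{2k}\delta^rL^{r-k}=C\ell^{4r-2k}\nu\le C\ell^{-2}\nu.
\]
This is false for small $\nu$, which proves \eqref{eq:sep}.

\emph{Step 5: the method.} Let $\hat M(s,t)=n^{-1}\sum_ie^{sX_i+tY_i}$. Return the direction whose class of moment generating functions is closer to $\hat M$ in $\|\cdot\|$. By \eqref{eq:sep}, this is correct whenever $\hat M$ is within $e^{-C_2L^2}/2$ of the true function $M$.

By Cauchy's formula, $\|\hat M-M\|$ is at most four times the mean of $|\hat M-M|$ over the torus $|s|=|t|=4KL$. At each point of the torus, $E|\hat M-M|^2\le e^{CL^2}/n$. Thus $E\|\hat M-M\|\le e^{CL^2}/\sqrt n$, and the error probability is at most $e^{CL^2}/\sqrt n$ for a larger $C$. Hence $\log n^*\le CL^2$. \qed

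\subsection{Part (c)}\label{app:c}

The $k$th cumulant of a Bernoulli$(w)$ variable is $w+O(w^2)$. Fix $w$ for which it is nonzero. Let $U_1,U_2\sim\text{Bernoulli}(w)$, $X_0\sim N(0,1)$, and $\epsilon_0\sim N(0,3/4)$ be independent. The pair
\[
X=X_0+\delta U_1,\qquad Y=X_0/2+\epsilon_0+\delta U_2
\]
is exchangeable. It satisfies $Y=X/2+G+\epsilon$, where $G=-\delta U_1/2$ and $\epsilon=\epsilon_0+\delta U_2$ is independent of $(X,G)$. Also $|\kappa_k(\epsilon)|=\delta^k|\kappa_k(U_2)|\ge\nu$. So \eqref{eq:lecam} gives $p_n^*\le1/2$, and a coin flip attains $1/2$. \qed

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

\subsection{Part (a)}

By Lemma \ref{lem:complex}(i), $M_\epsilon$ has a zero $z$ with $|z|\le T$. Let $a=\re z$. Condition on the $X_i$ and list them in increasing order. Put $w_i=e^{2af(X_i)}$ and $w=\sum_iw_i$.

The variables $e^{zY_i}$ are now independent with mean zero. Let $S_*$ be the largest modulus of their partial sums. Doob's inequality gives $ES_*^2\le4wM_\epsilon(2a)$. Convexity of $1/x$ gives
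\[
E\,\frac{w}{\sum_iw_ie^{2a\epsilon_i}}\le E\sum_i\frac{w_i}we^{-2a\epsilon_i}=M_\epsilon(-2a).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:mgf},
\[
E\,\frac{S_*}{(\sum_i|e^{zY_i}|^2)^{1/2}}\le2\{M_\epsilon(2a)M_\epsilon(-2a)\}^{1/2}\le4e^{K^2a^2}.
\]
Hence $EW_\fw\le1$, and Markov's inequality proves (a).

\subsection{Part (b)}

Define
\[
H(z,y)=E[e^{zX}\mathbf 1\{Y\le y\}],\qquad\Delta(z)=\sup_y|H(z,y)|,\qquad\Delta_*=\inf_{|z|\le T}\Delta(z).
\]

\emph{The quantity $\Delta_*$ is positive.} If $\Delta(z)=0$, then $E[e^{zX}\mid Y]=0$. So $E[e^{zX+itf(X)}]M_\epsilon(it)=0$ for all real $t$. The zeros of $M_\epsilon$ are isolated and the first factor is continuous, so the first factor vanishes for all $t$. Thus $E[e^{zX}\mid f(X)]=0$. An injective Borel function has a Borel inverse on its range, so this conditional expectation equals $e^{zX}$, a contradiction. Finally, $\Delta$ is continuous because $|\Delta(z)-\Delta(z')|\le E|e^{zX}-e^{z'X}|$. Hence $\Delta_*>0$.

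\emph{Estimation.} Let $H_n$ be the empirical version of $H$. For fixed $z$, symmetrization and Doob's inequality give
\[
E\sup_y|H_n(z,y)-H(z,y)|\le4\{E|e^{zX}|^2/n\}^{1/2}.
\]
Let $\zeta$ be the supremum of $|H_n-H|$ over $|z|\le T$ and all $y$. Cauchy's formula on the circle $|z|=T+1$ gives $E\zeta\le e^{CT^2}/\sqrt n$. Let $\Omega=(n^{-1}\sum_ie^{2T|X_i|})^{1/2}$, so that $E\Omega\le e^{CT^2}$. On the event $\zeta\le\Delta_*/2$,
\[
W_\bw\ge\frac{\sqrt n\,\Delta_*}{8e^{K^2T^2}\Omega}.
\]
Markov's inequality for $\zeta$ and for $\Omega$ now gives
\begin{equation}\label{eq:power}
P^n(W_\bw\le1/\alpha)\le\frac{e^{CT^2}}{\alpha\Delta_*\sqrt n}.
\end{equation}
With (a), this proves (b) for $B=e^{CT^2}/\Delta_*$.

\subsection{Part (c)}

By \eqref{eq:power}, it suffices to show $\Delta_*\ge e^{-CT^2}$. Adding a constant to $f$ does not change $\Delta$, so assume $f(0)=0$. Put $V=f(X)$, so that $|V|\le K|X|$. Fix $z=a+ib$ with $|z|\le T$, and let $F(t)=Ee^{zX+tV}$.

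\emph{Step 1: $F$ is large at some point.} Let $\omega$ be the probability density proportional to $\{\sin(x/4)/x\}^4$. It has a finite first moment, is bounded below on $[-2,2]$, and has Fourier transform supported in $[-1,1]$. The function $v\mapsto e^{-ibf^{-1}(v)}$ is $KT$-Lipschitz. Let $\chi$ be its convolution with $R\omega(R\,\cdot)$, where $R=C_4T$. For large $C_4$, the two functions differ by at most $1/2$ everywhere.

Put $\psi(v)=\chi(v)\omega(v/K^2)$. Then $\|\psi\|_1\le K^2$, and $\hat\psi$ is supported in $[-2R,2R]$. Since $P(|X|\le2K)\ge1/2$,
\[
\re E[e^{zX}\psi(V)]\ge\tfrac12E[e^{aX}\omega(V/K^2)]\ge ce^{-2KT}.
\]
Also $E[e^{zX}\psi(V)]=(2\pi)^{-1}\int\hat\psi(t)F(-it)\,dt$. So there is a real $t_0$ with $|t_0|\le2R$ and $|F(it_0)|\ge e^{-CT}$.

\emph{Step 2: adding the noise.} We have $|F|\le e^{CT^2}$ on $|t|\le4R$. Lemma \ref{lem:complex}(ii) gives a complex $t$ with $|t|=4R$ and
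\begin{equation}\label{eq:large}
|Ee^{zX+tY}|=|F(t)M_\epsilon(t)|\ge e^{-CT^2}.
\end{equation}

\emph{Step 3: passing to $\Delta$.} Let $y_0=C_5T$. By the Cauchy--Schwarz inequality, the event $|Y|\ge y_0$ contributes at most $e^{CT^2-cy_0^2}$ to the expectation in \eqref{eq:large}. For large $C_5$, this is at most half of the lower bound there. The rest of the expectation is the integral of $e^{ty}$ against $H(z,dy)$ over $(-y_0,y_0)$. Integration by parts bounds its modulus by
\[
\Delta(z)(2+2y_0|t|)e^{y_0|t|}\le\Delta(z)e^{CT^2}.
\]
Hence $\Delta(z)\ge e^{-CT^2}$, which proves (c).

\subsection{Part (d)}

The argument rests on an approximate non-Gaussian factorization of the normal law, a phenomenon known from the stability problem for Cram\'er's theorem \cite{malo}.

Let $X,Z\sim N(0,4)$ and $U\sim\text{Bernoulli}(w)$ be independent, with $w$ as in Section \ref{app:c}. Let $P_0$ be the law of $(X,Y)$, where $Y=X+Z+U$. For small $\nu$ it satisfies the conditions of (c). With $Y_0=X+Z$, we can write $X=Y_0/2+Z'$, where $Z'\sim N(0,2)$ is independent of $(Y_0,U)$.

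Apply Lemma \ref{lem:realize} with $d=1$, $L=(\theta/\nu)^{1/(k-2)}$, and the two polynomials $\nu z^k$ and $-\nu z^k$. Let $\eta$ and $G$ have the resulting densities, independently of each other and of $(Y_0,U)$. Then $\eta$ is regular, and $\kappa_k(\eta)\ge k!\,\nu-e^{-cL^2}\ge\nu$.

The two polynomials cancel. So the convolution of the two functions $q_0$ has Fourier transform within $Ce^{-cL^2}$ of $e^{-y^2}$ for $|y|\le L/3$, and bounded by $e^{-y^2/2}$ everywhere. By Fourier inversion, this convolution is uniformly within $e^{-cL^2}$ of the density of $Z'$. It is also within $Ce^{-cL^2}$ in $L^1$ of the density of $G+\eta$. Since $|G+\eta|\le2L$ and $P(|Z'|>2L)\le e^{-cL^2}$, the laws of $G+\eta$ and $Z'$ are within $e^{-cL^2}$ in total variation.

Let $Q$ be the law of $(Y_0/2+G+\eta,\ Y)$. Then $\TV(P_0,Q)\le e^{-cL^2}$. Moreover $Y$ has no atoms, and $\eta$ is independent of $(Y,\,Y_0/2+G)$. By Lemma \ref{lem:mimic} with the variables exchanged, $Q^n$ is a limit of mixtures of $n$-fold products of laws in $H_\bw$. The method therefore returns $X\to Y$ with probability at most $\alpha$ under $Q^n$, and at most $\alpha+ne^{-cL^2}$ under $P_0^n$. \qed

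\end{document}
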